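\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,cite}
\newcommand{\Exp}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{profile}{Profile}

\begin{document}
\title{A Short Equilibrium Proof for Spectrum Lending\\ Between Two Strategic Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Operators in an unlicensed band can follow changes in demand by lending bandwidth to one another, provided that they report their traffic honestly. The main theorem of Teng, Guo, and Honig states that, for two patient operators with independent two-level traffic in the interference-limited regime, lending under a balance limit is a perfect Bayesian equilibrium. This paper gives a short proof based on one identity and one induction. The proof assumes that, for each operator, a loan is worth more at high traffic than it costs at low traffic. The original proof uses the same inequality, although it does not follow from the original hypotheses. The inequality is shown to be necessary, so the new proof covers every case in which the original conclusion is true. The original extension to $n$ operators is shown to fail for $n=4$. It is repaired, under the same inequality, by pairing operators according to their reports alone and keeping one balance per pair.
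\end{abstract}

\section{Introduction}

An operator in an unlicensed band is free to transmit over all of it. When interference is strong, all operators do better by dividing the band, and they may do better still if lightly loaded operators lend bandwidth to heavily loaded ones. Traffic is private, however, so an operator may be tempted to exaggerate its load. A lending scheme must answer two questions: 1) Why should an operator report truthfully? and 2) why should it stay inside its assigned band?

Teng, Guo, and Honig \cite{TGH} proposed a limit on the balance of loans to settle the first question, and a finite period of full-spectrum transmission to settle the second. Their main result \cite[Theorem~2]{TGH} is that this scheme is a perfect Bayesian equilibrium for two sufficiently patient operators. The proof follows a lying and a truthful trajectory until they merge, expands the loss over the merging time, and exchanges two limits by uniform convergence. This is carried out for one of four traffic configurations. The punishment is analyzed separately, using a bound on the spread of the continuation revenues and a further restriction on the loan size.

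The scheme is an instance of the \emph{chip strategies} introduced by M\"obius \cite{Mobius} for trading favors; see also \cite{AB}, and \cite{Singh} for spectrum favors. Closest to the present argument are the analysis of symmetric two-player games by Olszewski and Safronov \cite{OS1} and that of token exchange in a large population by Xu, van der Schaar, and Zame \cite{XSZ}. A wider class of chip strategies is treated in \cite{OS2}, and rates of convergence to efficiency in \cite{Kawahara}. From this literature we take the idea of expressing incentives through differences of continuation values. Punishments of finite length are also standard \cite{FM}.

In this paper, we place the cost of lending and the benefit of borrowing at the two ends of the sequence of these differences. A single recursion with nonnegative coefficients then governs the whole sequence. It need not be solved: an induction, in the manner of the classical comparison argument for difference equations, shows that the sequence is monotone when the operators are patient. Monotonicity answers both questions. It gives every true report a nonnegative surplus and every false report a nonpositive one. It also shows that lending is worth at least as much as static sharing at every balance, so the usual static punishment argument applies. No coupling, hitting times, or exchange of limits is needed.

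Two statements in \cite{TGH} require correction. First, the two-operator theorem is false as printed for some admissible utilities. Its proof relies on an inequality, \eqref{eq:gain} below, which its hypotheses do not imply. We prove the theorem for every loan size satisfying this inequality and every balance limit, and show that no other loan size gives an equilibrium. Second, the $n$-operator extension \cite[Theorem~3]{TGH} can fail for its stated trading policy even when \eqref{eq:gain} holds. We give a counterexample, and a modified policy to which our proof extends.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:dynamic} states the results. Section~\ref{sec:num} evaluates the conditions in an example, and Section~\ref{sec:conc} concludes. The new proof consists of Lemma~\ref{lem:mono} and Appendix~\ref{app:two}.

\section{System Model}\label{sec:model}

We use the model of \cite{TGH}. A band $\mathcal S$ of $W$ Hz is shared by $n$ operators, and $w=W/n$. In slot $t$, operator $i$ privately learns its traffic $\Lambda^i_t$, which is high ($1$) or low ($0$). These variables are independent across operators and slots, and their laws do not depend on $t$. The operators simultaneously report traffic levels. Each then chooses a power spectral density (PSD) with $0\le p^i(f)\le P$. Reports and PSDs are publicly observed.

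The effective bandwidth of operator $i$ is
\begin{align}
x^i=\frac1{r(P)}\int_{\mathcal S} r\!\left(\frac{p^i(f)}{1+\sum_{j\ne i}p^j(f)}\right){\rm d}f\in[0,W],
\end{align}
where $r$ is strictly increasing and $r(0)=0$. Exclusive use of $x$ Hz at peak power thus gives $x^i=x$. The utility $\pi^i(x,\lambda)\ge0$ is continuous, strictly increasing, and strictly concave in $x$. It is also strictly supermodular, i.e., $\pi^i(x,1)-\pi^i(x,0)$ is strictly increasing. Operator $i$ maximizes its revenue $\Exp\sum_{t\ge0}\delta^t\pi^i(x^i_t,\Lambda^i_t)$, where $0<\delta<1$. (We omit the normalizing factor $1-\delta$.)

The \emph{full-spectrum strategy} $p^i\equiv P$ maximizes the current utility against any PSDs of the others. The system is assumed to be interference-limited, so that when everyone uses this strategy the effective bandwidth is
\begin{align}
x_f=\frac{W}{r(P)}\,r\!\left(\frac{P}{(n-1)P+1}\right)<w.
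\end{align}
Define
\begin{align}
g^i=\Exp\big[\pi^i(w,\Lambda^i_t)-\pi^i(x_f,\Lambda^i_t)\big]>0,\qquad
M^i=\max_\lambda\big[\pi^i(W,\lambda)-\pi^i(0,\lambda)\big].
\end{align}
Here $g^i$ is the advantage of static over full-spectrum sharing, and $M^i$ bounds what any deviation can gain in one slot. The assumptions of this section are in force throughout.

\section{Dynamic Sharing Schemes}\label{sec:dynamic}

Fix a loan size $\Delta\in(0,w]$ and, as in \cite{TGH}, a balance limit $k\Delta$ with $k$ a positive integer. The benefit of borrowing at high traffic and the cost of lending at low traffic are
\begin{align}
h^i=\pi^i(w+\Delta,1)-\pi^i(w,1),\qquad \ell^i=\pi^i(w,0)-\pi^i(w-\Delta,0).
\end{align}
Both are positive. The relevant condition is
\begin{align}\label{eq:gain}
\ell^i<h^i\quad\text{for every } i.
\end{align}

\subsection{The Two-Operator Case}

The following is \cite[Profile~5]{TGH}. An operator's balance is the bandwidth it has lent minus the bandwidth it has borrowed.

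\begin{profile}\label{prof:two}
Play begins in the cooperation state with zero balances.
\begin{itemize}
\item[I.] Cooperation state: Each operator reports its traffic truthfully. If the reports differ, the low reporter lends $\Delta$ Hz to the high reporter and the balances are updated, unless this would take them outside $[-k\Delta,k\Delta]$. Each operator transmits at peak power on its resulting exclusive band of $w-\Delta$, $w$, or $w+\Delta$ Hz.
\item[II.] Punishment state: After any slot in which a PSD differs from the prescribed one, everyone uses the full-spectrum strategy for $T$ slots with the balances frozen. Cooperation then resumes. A further PSD deviation restarts the count.
\end{itemize}
\end{profile}

The beliefs $\mu$ are those of \cite{TGH}. An operator takes the others' past reports to be true, assigns the prior law to traffic not yet revealed, and expects the prescribed action wherever it has not observed another. Following \cite{TGH,Watson}, a \emph{perfect Bayesian equilibrium} has three properties. The initial beliefs agree with the profile. The beliefs are \emph{plainly consistent}: if two groups of moves are believed independent and the news consists of one event about each, then they remain independent, and each is updated by conditioning whenever its event has positive probability. Finally, the profile is \emph{sequentially rational}: no operator gains by deviating at any information set.

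\begin{theorem}\label{thm:two}
Let $n=2$, $\Prob(\Lambda^1_t=1,\Lambda^2_t=0)>0$, and $\Prob(\Lambda^1_t=0,\Lambda^2_t=1)>0$. Fix any $\Delta\in(0,w]$ and $k\ge1$.
\begin{itemize}
\item[a)] If \eqref{eq:gain} holds and $T>\max_i M^i/g^i$, then Profile~\ref{prof:two} with the beliefs $\mu$ is a perfect Bayesian equilibrium for all $\delta$ sufficiently close to $1$.
\item[b)] If \eqref{eq:gain} fails, then Profile~\ref{prof:two} is not a Nash equilibrium for any $T$ and any $\delta\in(0,1)$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:two}. It rests on the following observation.

\begin{lemma}\label{lem:mono}
Fix $\alpha>0$, $\beta\ge0$, $0<\ell<h$, and $K\ge1$. For all sufficiently small $\varepsilon\ge0$, every solution of
\begin{align}\label{eq:rec}
\alpha(c_{m+1}-c_m)=\beta(c_m-c_{m-1})+\varepsilon c_m,\qquad 1\le m\le K,
\end{align}
with $c_0=\ell$ and $c_{K+1}=h$ is nondecreasing.
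\end{lemma}

\begin{proof}
Any solution $y$ of \eqref{eq:rec} with $0\le y_0\le y_1$ is nondecreasing, because by induction the right side stays nonnegative. So it suffices to show that $c_1\ge\ell$. Let $q$ be the solution with $q_0=q_1=\ell$. Its last term is a polynomial in $\varepsilon$ that equals $\ell$ at $\varepsilon=0$. Hence, for small $\varepsilon$,
\begin{align}\label{eq:patient}
q_{K+1}\le h.
\end{align}
If $c_1<\ell$, then the solution $y=q-c$ has $0=y_0<y_1$. It follows that $q_{K+1}-h=y_{K+1}>0$, contradicting \eqref{eq:patient}.
\end{proof}

The statement in \cite[Theorem~2]{TGH} is that some $\Delta$ and $T$ give an equilibrium for $\delta$ near $1$. By Theorem~\ref{thm:two}, this is true exactly when some admissible $\Delta$ satisfies \eqref{eq:gain}. All small $\Delta$ do so if, for each $i$, the left derivative of $\pi^i(\cdot,0)$ at $w$ is smaller than the right derivative of $\pi^i(\cdot,1)$ at $w$. In that case, any prescribed balance limit $\overline b>0$ is obtained by taking $\Delta=\overline b/k$ with $k$ large.

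In \cite{TGH}, the existence of such a $\Delta$ is inferred from continuity and strict supermodularity. These do not suffice, even for smooth utilities. Take $W=2$ and
\begin{align}
\pi^i(x,\lambda)=5x-x^2+\frac\lambda4\big(1+(x-1)^3\big),\qquad 0\le x\le2.
\end{align}
This function is nonnegative and strictly supermodular, its first derivative in $x$ is at least $1$, and its second is at most $-1/2$. Yet $h^i-\ell^i=-2\Delta^2+\Delta^3/4<0$ for every $\Delta\in(0,1]$.

\subsection{The $n$-Operator Case}

In \cite[Profile~6]{TGH}, each operator has a single balance in $[-k\Delta,k\Delta]$, and loans are arranged by the following policy $\mathcal Q$. High reporters above the lower limit are listed by decreasing balance. Low reporters below the upper limit are listed by increasing balance. The $s$-th operator on the first list borrows $\Delta$ Hz from the $s$-th on the second, until one list runs out. Punishment is as before.

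According to \cite[Theorem~3]{TGH}, some $\Delta$ and $T$ make this an equilibrium for $\delta$ near $1$, provided that each $i$ has a $j$ with $\Prob(\Lambda^i_t>\Lambda^j_t)>0$. The next example meets that hypothesis, and also meets \eqref{eq:gain} for every $\Delta$.

\begin{proposition}\label{prop:Q}
Let $n=4$ and $\pi^i(x,\lambda)=(1+24\lambda)\sqrt x$. Let operators 1 and 2 have low traffic with probability $1/2$, and operators 3 and 4 with probability $\eta$. Let ties in $\mathcal Q$ be broken by any rule based on the current balances and reports. There are $\eta_0>0$ and $\delta_0<1$ such that, for $0\le\eta\le\eta_0$ and $\delta_0\le\delta<1$, truthful play under $\mathcal Q$ is not a Nash equilibrium for any $\Delta\in(0,w]$, $k\ge1$, and $T$.
\end{proposition}

The proof is in Appendix~\ref{app:Q}. The difficulty with $\mathcal Q$ is that a loan between two operators changes the trading opportunities of the rest. In the example, operator 1 borrows bandwidth that it does not need in order to prevent a loan that would bring trade to a halt. Separate accounts remove this effect.

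\begin{profile}\label{prof:n}
Each pair of operators keeps its own balance in $[-k\Delta,k\Delta]$. Play begins in the cooperation state with all balances zero.
\begin{itemize}
\item[I.] Cooperation state: Each operator reports truthfully. The high reporters and the low reporters are each listed by index, and the $s$-th entries of the two lists are paired. Each pair trades as in Profile~\ref{prof:two}, using its own balance. Unpaired operators use their $w$ Hz.
\item[II.] Punishment state: As in Profile~\ref{prof:two}.
\end{itemize}
\end{profile}

For $n=2$ this is Profile~\ref{prof:two}. In general, no operator's net debt exceeds $(n-1)k\Delta$.

\begin{theorem}\label{thm:n}
Let $n\ge2$ and $0<\Prob(\Lambda^i_t=1)<1$ for all $i$. If $\Delta\in(0,w]$ satisfies \eqref{eq:gain}, $k\ge1$, and $T>\max_iM^i/g^i$, then Profile~\ref{prof:n} with the beliefs $\mu$ is a perfect Bayesian equilibrium for all $\delta$ sufficiently close to $1$.
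\end{theorem}

Appendix~\ref{app:n} reduces this to the two-operator argument.

\section{Numerical Results}\label{sec:num}

The proof of Theorem~\ref{thm:two} imposes only two conditions on $\delta$ for each operator. One is $\delta+\dots+\delta^T\ge M^i/g^i$. The other is \eqref{eq:patient}, where $K=2k$, $\varepsilon=(1-\delta)/\delta$, and $\alpha$ and $\beta$ are the probabilities that this operator alone has high and low traffic, respectively. For $k=1$, \eqref{eq:patient} reads
\begin{align}\label{eq:k1}
1+\Big(2+\frac\beta\alpha\Big)\frac\varepsilon\alpha+\Big(\frac\varepsilon\alpha\Big)^2\le\frac{h^i}{\ell^i}.
\end{align}

Consider the example of \cite{TGH}, in which $W=100$ MHz, $r(\gamma)=\log_2(1+\gamma)$, $\pi^i(x,\lambda)=(24\lambda+1)^{0.5}(r(P)x)^{0.9}$, and the probabilities of low traffic are $0.75$ and $0.5$. Take $\Delta=50$ MHz and $k=1$. Then $h^i/\ell^i=5(2^{0.9}-1)\approx4.33$, and $(\alpha,\beta)$ is $(1/8,3/8)$ for operator 1 and $(3/8,1/8)$ for operator 2. Condition \eqref{eq:k1} holds for both when $\delta\ge0.931$. At $P=30$ dB, the ratios $M^i/g^i$ are about $6.10$ and $4.07$. Since $0.99+\dots+0.99^7>6.7$, seven punishment slots suffice at $\delta=0.99$.

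\section{Conclusion}\label{sec:conc}

In the model of \cite{TGH}, with two patient operators, both traffic levels possible, and a long enough punishment, lending under a balance limit is an equilibrium exactly when $\ell^i<h^i$ for both operators. Truthful reporting and compliance with the assigned bands both follow from the monotonicity of one sequence. The argument extends to $n$ operators with pairwise balances, whereas the original policy with one balance per operator can be manipulated.

\appendices

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

We begin with part a). The initial beliefs agree with the profile by definition. Each belief is a product measure, with one factor for each traffic variable and one for each information set. Observing one's own traffic or another's report conditions one traffic factor on an event of positive probability. An unexpected move replaces only the factor of that move. Hence independence is preserved, and a group of moves whose observed event had positive probability is updated by conditioning alone. This is plain consistency.

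It remains to check sequential rationality. By symmetry, consider operator 1 and drop its superscript. Traffic is independent over time, and operator 2 uses only public information and its current traffic. So operator 1 faces a discounted Markov decision problem with bounded rewards. In such a problem, a policy is optimal from every state if it cannot be improved at any state by changing a single move \cite{Blackwell}.

Let $\alpha=\Prob(\Lambda^1_t=1,\Lambda^2_t=0)$, $\beta=\Prob(\Lambda^1_t=0,\Lambda^2_t=1)$, and $K=2k$. Call $\pi(x_t,\Lambda_t)-\pi(w,\Lambda_t)$ the \emph{excess} in slot $t$. For $0\le m\le K$, let $U_m$ be the expected discounted excess under the profile, starting in the cooperation state with balance $(k-m)\Delta$. Borrowing raises $m$ by one, and lending lowers it by one. Put
\begin{align}
c_0=\ell,\qquad c_m=\delta(U_{m-1}-U_m)\quad(1\le m\le K),\qquad c_{K+1}=h.
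\end{align}
Conditioning on the first slot gives
\begin{align}\label{eq:key}
(1-\delta)U_m=\alpha(h-c_{m+1})+\beta(c_m-\ell),\qquad 0\le m\le K.
\end{align}
This includes $m=0$ and $m=K$, where the term for the forbidden trade vanishes by the choice of $c_0$ and $c_{K+1}$. Subtracting \eqref{eq:key} at $m$ from \eqref{eq:key} at $m-1$ yields \eqref{eq:rec} with $\varepsilon=(1-\delta)/\delta$. For $\delta$ near $1$, Lemma~\ref{lem:mono} and then \eqref{eq:key} give
\begin{align}\label{eq:both}
\ell\le c_m\le h\quad\text{and}\quad U_m\ge0\qquad\text{for all } m.
\end{align}

\emph{1) False reports.} Compare each outcome, including its effect on future revenue, with having no trade in the current slot. By \eqref{eq:both}, a true report yields $0$, $h-c_{m+1}\ge0$, or $c_m-\ell\ge0$. A false report leads to no trade, to borrowing at low traffic, or to lending at high traffic. By concavity, the last two outcomes yield
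\begin{align}
\pi(w+\Delta,0)-\pi(w,0)-c_{m+1}&\le\ell-c_{m+1}\le0,\\
c_m-\big(\pi(w,1)-\pi(w-\Delta,1)\big)&\le c_m-h\le0.
\end{align}
Thus lying does not pay, whatever the other report is.

\emph{2) PSD deviations.} Now measure utility relative to $\pi(x_f,\Lambda_t)$. A punishment slot is then worth $0$, and by \eqref{eq:both} the cooperation state is worth
\begin{align}
V_m=U_m+\frac g{1-\delta}\ge\frac g{1-\delta}.
\end{align}
In the cooperation state, let $m$ be the index after any reports, true or false, have been processed. A PSD deviation gains at most $M$ in the current slot and loses
\begin{align}
\delta(1-\delta^T)V_m\ge(\delta+\dots+\delta^T)\,g
\end{align}
afterwards. Since $Tg>M$, the loss exceeds $M$ for $\delta$ near $1$. In the punishment state, a deviation gains nothing in the current slot and can only postpone $V_m>0$. This proves part a).

For part b), suppose that $h\le\ell$ for operator 1. Its balance reaches $-k\Delta$ with positive probability. From there, its $s$-th borrowing comes strictly after its $s$-th lending, and it almost surely lends at least once. Hence $U_K<0$. By always reporting high from that point on, it avoids all trade and obtains excess $0$. This is a profitable deviation. \hfill$\square$

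\section{Proof of Proposition \ref{prop:Q}}\label{app:Q}

For every $\Delta\in(0,w]$, we have $\ell\le\Delta/\sqrt w$ and $h\ge25\Delta/((1+\sqrt2)\sqrt w)$, so $h\ge10\ell$. Write balance vectors in units of $\Delta$, and let
\begin{align*}
X=(k-1,k,1-k,-k),\quad Y=(k,k-1,1-k,-k),\quad Z=(k,k,-k,-k).
\end{align*}
Call a slot \emph{ordinary} if operators 3 and 4 both have high traffic. This has probability at least $1-2\eta$. Under truthful play in an ordinary slot, the next state and the excess of operator 1 are as follows:
\begin{center}
\begin{tabular}{c|cccc}
$(\Lambda^1,\Lambda^2)$ & $(0,0)$ & $(0,1)$ & $(1,0)$ & $(1,1)$\\ \hline
from $X$ & $Z,\,-\ell$ & $Y,\,-\ell$ & $X,\,0$ & $X,\,0$\\
from $Y$ & $Z,\,0$ & $Y,\,0$ & $X,\,h$ & $Y,\,0$\\
from $Z$ & $Z,\,0$ & $Z,\,0$ & $Z,\,0$ & $Z,\,0$
\end{tabular}
\end{center}

\emph{1) State $Y$ is reached with positive probability}, after relabeling operators 3 and 4 if necessary. Use only ordinary slots. After $k-1$ slots with $(\Lambda^1,\Lambda^2)=(0,0)$, the state is $(k-1,k-1,1-k,1-k)$. A slot with $(0,1)$ leads either to $Y$ or to $(k,k-2,1-k,1-k)$. In the second case, one more slot with $(0,0)$ leads to $Y$.

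\emph{2) A bound uniform in $k$.} Let $U_b$ be the expected discounted excess of operator 1 from state $b$, and let $D_b=U_b-U_Z$. Since balances sum to zero, we may define
\begin{align}
\sigma(b)=(k-b^1)+(k-b^2)=(k+b^3)+(k+b^4)\ge0,
\end{align}
which vanishes only at $Z$. In one slot, $\sigma$ rises by at most the number of low reporters among operators 3 and 4. If $\sigma>0$, it falls by at least $1$ when the traffic is $(0,0,1,1)$. For $\eta\le1/25$, its expected change outside $Z$ is therefore at most $2\eta-(1-\eta)^2/4\le-1/8$. Summing up to the hitting time $\tau$ of $Z$ gives $\Exp\tau\le8\sigma(b)$. The excess $e_t$ of operator 1 lies in $[-h,h]$, and hence so does $(1-\delta)U_Z$. Thus
\begin{align}\label{eq:D}
|D_b|=\Big|\Exp\sum_{t<\tau}\delta^t\big(e_t-(1-\delta)U_Z\big)\Big|\le16h\,\sigma(b).
\end{align}

\emph{3) A profitable lie.} Put $\theta=\eta+1-\delta$. All constants implied by $O(\cdot)$ below are absolute. Every state $b'$ reachable in one slot from $X$, $Y$, or $Z$, under any reports, has $\sigma(b')\le3$. So $D_{b'}=O(h)$ by \eqref{eq:D}. Conditioning on the first slot gives
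\begin{align}
D_b+(1-\delta)U_Z=\Exp[e_0+\delta D_{b'}].
\end{align}
At $b=Z$, the table shows that $(1-\delta)U_Z=O(\eta h)$. At $b=X$ and $b=Y$, it then gives
\begin{align}
D_X&=-\tfrac12\ell+\tfrac12D_X+\tfrac14D_Y+O(\theta h),\\
D_Y&=\tfrac14h+\tfrac12D_Y+\tfrac14D_X+O(\theta h).
\end{align}
Hence $D_X=(h-4\ell)/3+O(\theta h)\ge h/5-O(\theta h)$.

Suppose that operator 1 has low traffic at $Y$, reports high once, and then conforms. In an ordinary slot with $\Lambda^2=1$, the lie changes nothing. In an ordinary slot with $\Lambda^2=0$, operator 1 takes the loan that would have gone to operator 3. Its current utility rises, and the next state is $X$ instead of $Z$. Slots that are not ordinary contribute $O(\eta h)$. The expected gain is therefore at least
\begin{align}
\tfrac12(1-\eta)^2\delta D_X-O(\eta h)\ge h/10-O(\theta h).
\end{align}
This is positive once $\theta$ is below an absolute constant. \hfill$\square$

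\section{Proof of Theorem \ref{thm:n}}\label{app:n}

Fix operator $i$. Let $\alpha_j$ and $\beta_j$ be the probabilities that, under truthful reporting, it is paired with $j$ as the high and as the low reporter, respectively. Every report vector has positive probability, and reversing all reports preserves the pairs while exchanging the roles. So either $i$ and $j$ are never paired, in which case we ignore $j$, or $\alpha_j,\beta_j>0$.

The pairing does not depend on the balances, and $i$ has at most one partner in each slot. Its expected discounted excess is therefore a sum $\sum_jU^j_{m_j}$. Here $U^j_{m_j}$ counts its trades with $j$ and depends only on its balance $(k-m_j)\Delta$ with $j$. Each $U^j$ satisfies \eqref{eq:key} with parameters $\alpha_j,\beta_j,h^i,\ell^i$, and hence satisfies \eqref{eq:both} for $\delta$ near $1$.

Whatever the reports are, at most one $m_j$ changes in a slot, so step 1) of Appendix~\ref{app:two} applies. Since $\sum_jU^j_{m_j}\ge0$, so does step 2). The verification of the beliefs is unchanged. \hfill$\square$

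\begin{thebibliography}{11}

\bibitem{TGH} F.~Teng, D.~Guo, and M.~L. Honig, ``Sharing of unlicensed spectrum by strategic operators,'' arXiv:1408.2572.

\bibitem{Mobius} M.~M\"obius, ``Trading favors,'' manuscript, 2001.

\bibitem{AB} A.~Abdulkadiro\u{g}lu and K.~Bagwell, ``Trust, reciprocity, and favors in cooperative relationships,'' \emph{American Economic Journal: Microeconomics}, vol.~5, no.~2, pp.~213--259, 2013.

\bibitem{Singh} B.~Singh, K.~Koufos, O.~Tirkkonen, and R.~Berry, ``Co-primary inter-operator spectrum sharing over a limited spectrum pool using repeated games,'' arXiv:1505.01820.

\bibitem{OS1} W.~Olszewski and M.~Safronov, ``Efficient cooperation by exchanging favors,'' \emph{Theoretical Economics}, vol.~13, no.~3, pp.~1191--1231, 2018.

\bibitem{XSZ} J.~Xu, M.~van der Schaar, and W.~Zame, ``Designing practical distributed exchange for online communities,'' arXiv:1108.5871.

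\bibitem{OS2} W.~Olszewski and M.~Safronov, ``Efficient chip strategies in repeated games,'' \emph{Theoretical Economics}, vol.~13, no.~3, pp.~951--977, 2018.

\bibitem{Kawahara} T.~Kawahara, ``The chip strategies approximately achieve efficiency at the optimal rate,'' manuscript, 2019.

\bibitem{FM} D.~Fudenberg and E.~Maskin, ``The folk theorem in repeated games with discounting or with incomplete information,'' \emph{Econometrica}, vol.~54, no.~3, pp.~533--554, 1986.

\bibitem{Watson} J.~Watson, ``Perfect Bayesian equilibrium: Consistency conditions for practical definitions,'' manuscript, version of March 2025.

\bibitem{Blackwell} D.~Blackwell, ``Discounted dynamic programming,'' \emph{Annals of Mathematical Statistics}, vol.~36, no.~1, pp.~226--235, 1965.

\end{thebibliography}
\end{document}
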